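# Sign-and-Polar Iterations for L1-PCA and Iterative Quantization: Tight Worst-Case Bounds, PSPACE-Completeness, and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard algorithms for $\ell_1$-norm principal component analysis and for iterative quantization (ITQ) alternate between taking signs and taking a polar factor. They stop quickly in practice, but their worst-case number of iterations has been unknown. We determine it. For $n\ge 8d$ points in $\mathbb R^d$ and $K$ components, it is $(\Theta(n/d))^{D}$, where $D=dK-K(K+1)/2$ is the dimension of the Stiefel manifold and the constants are absolute. Thus one component can require $2^{\Omega(n)}$ iterations, and $K$-bit ITQ can require $2^{K(K-1)/2}$ iterations on $16K$ points. With one component, the lower bound survives PCA initialization and random initialization, and computing the output is PSPACE-complete. Gaussian perturbation of the data reduces the exponent of $n$ from $D$ to $O(K)$. The exponential lower bound and the hardness result extend to the truncated power method and to Lloyd's method with only two centers.

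## 1. Introduction

Given data $X\in\mathbb R^{n\times d}$, L1-PCA seeks $K$ orthonormal directions $Q$ that maximize the entrywise norm $\|XQ\|_1$. The usual method is

$$
B_t=\operatorname{sign}(XQ_t),\qquad Q_{t+1}=\operatorname{Polar}(X^\top B_t).\tag{1}
$$

For $K=1$ this is the algorithm of Kwak (2008). For general $K$ it is the non-greedy algorithm of Nie et al. (2011). For $K=d$ it is ITQ, a standard method for learning binary codes (Gong et al., 2013).

How many iterations can (1) take? Wang, Liu and So (2021) noted that the convergence rates of the two L1-PCA algorithms were unknown. Yang (2023) proved finite termination, with a bound that depends on the data. In terms of $n,d,K$ alone, one can count the possible sign matrices. That count is exponential, and to our knowledge no superpolynomial lower bound was known.

We show that the counting bound is tight. Near a heavily weighted frame, the polar step is almost linear, and (1) becomes a threshold network whose weight matrix is a Gram matrix. We build a counter in such a network that uses one dimension per digit. We then place one digit on each tangent direction of the Stiefel manifold.

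**Contributions.**

1. We determine the worst-case number of iterations up to an absolute constant in the base, simultaneously in $n$, $d$ and $K$.
2. For one component, we show that the usual initializations do not avoid the worst case and that computing the output is PSPACE-complete.
3. We prove a smoothed bound that is polynomial in $n$ and $d$ for each fixed $K$.
4. We transfer the lower bounds to two-center clustering and to sparse PCA.

**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 builds the counter. Section 5 states the theorems, Section 6 proves them, and Section 7 treats the two other algorithms.

## 2. Related Work

### 2.1 Polar methods

Iteration (1) is a generalized power method in the sense of Journée et al. (2010). Markopoulos et al. (2014) solve L1-PCA exactly by enumerating sign patterns, in time $O(n^d)$ for $K=1$ and fixed $d$. Our bound shows that Kwak's heuristic can take time of that same order. Wang, Liu and So (2021) prove linear convergence for a proximal variant. Solari (2026) studies polar methods for block sparse PCA and gives a derivation of the classical formula for the differential of the polar factor, which we use in Lemma 6.1.

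### 2.2 Slow local search

Symmetric threshold networks can have exponentially long transients (Goles and Olivos, 1981) and can simulate polynomial space (Orponen, 1996). Those results allow indefinite weight matrices. Here the weights must be positive semidefinite, so every unit reinforces its own state. To obtain the exact exponent, their rank must also equal the number of digits of the counter.

Lloyd's method has superpolynomial and exponential lower bounds (Arthur and Vassilvitskii, 2006; Vattani, 2011), and its output is PSPACE-hard to compute (Roughgarden and Wang, 2016). These constructions use a growing number of centers. For two centers, Har-Peled and Sadri (2005) give a linear lower bound. The idea of a large gadget that repeatedly resets a smaller one comes from these two lines of work.

### 2.3 Smoothed analysis

Arthur and Vassilvitskii (2009) and Arthur, Manthey and Röglin (2011) bound the smoothed complexity of Lloyd's method. We use their observation that few perturbed points lie near any hyperplane, and we add an anticoncentration estimate for the polar step.

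## 3. Problem Formulation

Throughout, $d\ge2$, $1\le K\le d$, and $x_1,\dots,x_n$ are the rows of $X$. The manifold $\mathrm{St}(d,K)=\{Q:Q^\top Q=I_K\}$ has dimension

$$D=dK-K(K+1)/2\ \ge\ dK/4 .$$

For $W$ of full column rank, $\operatorname{Polar}(W)=W(W^\top W)^{-1/2}$ maximizes $\langle W,Q\rangle$ over this manifold. The maximum is the nuclear norm $\|W\|_*$. The orthogonal projection onto the tangent space at $Q$ is $\Pi_QW=W-Q\operatorname{sym}(Q^\top W)$.

A run of (1) is **regular** if no $XQ_t$ has a zero entry and every $X^\top B_t$ has rank $K$. A regular run does not depend on any tie-breaking rule. Its **length** is the number of distinct matrices $B_t$. Let $T(n,d,K)$ be the largest length of a regular run.

**Lemma 3.1 (Ascent).** In a regular run,

$$\|X^\top B_{t+1}\|_*^2\ \ge\ \|X^\top B_t\|_*^2+\|\Pi_{Q_{t+1}}(X^\top B_{t+1})\|_F^2 ,$$

and the inequality is strict if $B_{t+1}\ne B_t$.

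*Proof.* Put $Q=Q_{t+1}$, $W=X^\top B_{t+1}$, $Z=\Pi_QW$ and $\alpha=\langle W,Q\rangle$. Then

$$\alpha=\|XQ\|_1\ge\langle X^\top B_t,Q\rangle=\|X^\top B_t\|_*,$$

strictly if a sign changes. Since $Q^\top Z$ is skew-symmetric, $\|\alpha Q+Z\|_{\rm op}^2\le\alpha^2+\|Z\|_F^2$. Also $\langle W,\alpha Q+Z\rangle=\alpha^2+\|Z\|_F^2$. Duality of the nuclear and operator norms gives $\|W\|_*^2\ge\alpha^2+\|Z\|_F^2$. ∎

Hence no sign matrix repeats until the run becomes constant, and the length measures the number of iterations.

## 4. Threshold Systems and Counters

A **threshold system** is a finite set of units $i$, each with a vector $v_i$ and a threshold $\theta_i$. Its state $s$ is a 0–1 vector, updated synchronously by

$$
w(s)=\sum_i s_iv_i,\qquad s_i^+=\mathbf 1\{\langle v_i,w(s)\rangle>\theta_i\}.
$$

The system is **strict** if $\langle v_i,w(s)\rangle\ne\theta_i$ for all $i$ and $s$.

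### 4.1 Sequencers

Start with a possibly empty system in a space $V$, and a list of **instructions** $(u_h,t_h)\in V\times\mathbb R$ for $h=1,\dots,A$. A **sequencer** adds one orthogonal coordinate $e$ and $A$ units

$$v_h=Le+u_h,\qquad \theta_h=(h-1)L^2+t_h .$$

Any units added afterwards will be orthogonal to $V$. Their total contribution to coordinate $e$ is the **push** on the sequencer.

Let $w'$ be the projection of $w(s)$ onto $V$. It does not depend on $L$ or on later units. We choose the **scale** $L>0$ so that

$$
|\langle u_h,w'\rangle-t_h|<L^2\quad\text{for every $h$ and every state.}\tag{2}
$$

The sequencer is at **position** $c$ if exactly its first $c$ units are on. It then contributes $u_1+\dots+u_c$ to $w'$. It is **finished** at position $A$. An instruction is **unconditional** if $\langle u_h,w'\rangle>t_h$ in every state.

**Lemma 4.1 (Sequencer dynamics).**

1. At position $c<A$ with zero push, the sequencer moves to $c+1$ if $\langle u_{c+1},w'\rangle>t_{c+1}$, and otherwise stays at $c$.
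2. A finished sequencer with nonnegative push stays finished.
3. With push at most $-(A+1)L$, it moves from any state to position $0$.

*Proof.* If $c$ of its units are on and the push is $p$, then

$$\langle v_h,w\rangle-\theta_h=L^2(c-h+1)+Lp+\big(\langle u_h,w'\rangle-t_h\big).$$

By (2), this is positive when $h\le c$ and $p\ge0$. It is negative when $h\ge c+2$ and $p=0$. It is negative for every $h$ when $p\le-(A+1)L$. For $h=c+1$ and $p=0$, only the last term remains. ∎

### 4.2 Repeaters

Take a sequencer, called the child, with coordinate $e'$, scale $L'$ and $A'$ instructions. An **$m$-fold repeater** is a new sequencer with $3m$ instructions $u_h=r_hL'e'$, arranged in $m$ blocks of three. The multipliers $r_h$ are

$$
(-A'-1,\ A'+1,\ 1)\ \text{ in the first block},\qquad(-A'-2,\ A'+1,\ 1)\ \text{ in the others}.
$$

The first two instructions of each block are unconditional. The third has $(A'-1)L'^2<t_h<A'L'^2$. The push on the child is zero at position $0$. For $0\le\beta<m$ it is as follows.

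| Position of repeater | Push on child | Effect |
|---|---|---|
| $3\beta+1$ | $-(A'+1)L'$ | The child is reset. |
| $3\beta+2$ | $0$ | The child runs, and the repeater waits for it to finish. |
| $3\beta+3$ | $L'$ | The child stays finished. |

Let $A_*=\max(A',3m)$. In every state, $|\langle u_h,w'\rangle|<(A_*+3)^3L'^2$. We may therefore take the unconditional thresholds near $-(A_*+3)^3L'^2$. Then (2) holds whenever

$$L\ge(A_*+3)^2L'.\tag{3}$$

### 4.3 The counter

The counter has levels $1,\dots,D$, each with $3m$ units. Level $1$ is a sequencer whose instructions are unconditional, with $u_h=0$. Level $\ell\ge2$ is an $m$-fold repeater of level $\ell-1$. In an orthonormal basis $f_1,\dots,f_D$, the vectors are

$$
v_{\ell,h}=L_\ell f_\ell+r_hL_{\ell-1}f_{\ell-1},\tag{4}
$$

with the second term omitted for $\ell=1$. By (3), any positive scales with $L_\ell\ge\kappa L_{\ell-1}$ are allowed, where $\kappa=(3m+3)^2$. The conditions on the thresholds are open, so we can make the system strict.

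**Lemma 4.2 (Running time).** Suppose level $\ell$ is at position $3\beta$ or $3\beta+1$, with $\beta<m$, and receives zero push until it finishes. Whatever the state of the lower levels, it finishes, and it takes at least $(m-\beta)m^{\ell-1}$ steps to do so.

*Proof.* Level $1$ advances once per step. Let $\ell\ge2$. In each remaining block, the level passes through the resetting position. One step later it is at the waiting position and its child is at position $0$.

While it waits, it exerts zero push, so $\langle u_h,w'\rangle=c'L'^2$, where $c'$ is the child's position. It therefore advances exactly when the child has finished. By induction this happens, and it takes at least $m^{\ell-1}$ steps. ∎

The states visited up to the time the top level first finishes are distinct, because the dynamics are deterministic.

## 5. Theory

**Theorem 5.1 (Worst-case length).** For all $d\ge2$, $1\le K\le d$ and $n\ge8d$,

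$$
\left\lfloor\frac{n}{8d}\right\rfloor^{D}\ \le\ T(n,d,K)\ \le\ \left(\frac{3600\,n}{d}\right)^{D}.
$$

For fixed $d$ and $K$, this gives $T=\Theta(n^D)$. For $n=16d$, it gives $T=2^{\Theta(nK)}$, so even the trivial bound $2^{nK}$ is tight up to a constant in the exponent. Appending the negative of every row centers the data without changing the iterates $Q_t$. The lower bound therefore holds for centered data with twice as many points.

**Theorem 5.2 (Standard initializations).** Let $K=1$, $n\ge16d$ and $m=2\lfloor n/(16d)\rfloor$. There is one data matrix on which the run is regular and has length at least $m^{d-1}/2$:

1. when started at the direction of a row of largest norm;
2. when started at the leading eigenvector of $X^\top X$;
3. with probability at least $1/3$, when started at a uniformly random unit vector.

**Theorem 5.3 (Computing the output).** Let $K=1$. Given rational data, a rational starting direction and an index $i$, it is PSPACE-complete to decide whether the run is regular and ends with sign $+1$ at row $i$. Hardness holds for instances whose run is regular.

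**Theorem 5.4 (Smoothed length).** Let $X=\bar X+\sigma G$, where the rows of $\bar X$ have norm at most $1$, $0<\sigma\le1$, and $G$ has independent standard Gaussian entries. For $0<\delta<1$, with probability at least $1-\delta$, every regular run on $X$ has length at most

$$2^{K^2}\left(\frac{nd}{\sigma\delta}\right)^{CK},$$

where $C$ is an absolute constant.

## 6. Proofs and Extended Analysis

### 6.1 Simulating a threshold system

Fix $\mu_1,\dots,\mu_K>0$, and put $P=\operatorname{diag}(\mu)$ and $E=\binom{I_K}{0}$. For $a>K$, use the conventions $\mu_a=0$ and $W_{ja}=0$. The polar factor is smooth at matrices of full column rank, and its differential at $EP$ is

$$
\Theta(W)_{aj}=\frac{W_{aj}-W_{ja}}{\mu_a+\mu_j}.\tag{5}
$$

This is the standard formula $E\Omega+(I-EE^\top)WP^{-1}$, where $P\Omega+\Omega P=E^\top W-W^\top E$ (see, for example, Solari, 2026).

Index the coordinates of $\mathbb R^D$ by pairs $(a,j)$ with $1\le j\le K$ and $j<a\le d$. Define

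$$\Lambda(W)_{(a,j)}=\frac{W_{aj}-W_{ja}}{\sqrt{\mu_a+\mu_j}} .$$

Then $\langle W',\Theta(W)\rangle=\langle\Lambda(W'),\Lambda(W)\rangle$.

**Lemma 6.1 (Simulation).** Let $y_1,\dots,y_N\in\mathbb R^d$, and let $J_i\subseteq[K]$ satisfy $y_{ij}=0$ for $j\in J_i$. Consider a strict threshold system with units $(i,j)$, $j\in J_i$, and vectors $v_{ij}=\Lambda(y_ie_j^\top)$. For every $n\ge N+2K$, there are $X\in\mathbb R^{n\times d}$ and an injection $s\mapsto B(s)$ such that, for every state $s$, the matrix $X^\top B(s)$ has rank $K$ and

$$\operatorname{sign}\big(X\operatorname{Polar}(X^\top B(s))\big)=B(s^+),$$

with no zero entries.

*Proof.* Perturb the entries $y_{il}$ with $l\in[K]\setminus J_i$ so that all are nonzero. By strictness, a small enough perturbation leaves the update map unchanged.

For $i\le N$, define

$$B(s)_{ij}=\begin{cases}2s_{ij}-1,&j\in J_i,\\ \operatorname{sign}(y_{ij}),&j\notin J_i.\end{cases}$$

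Let $W(s)=\sum_{i\le N}y_iB(s)_{i\cdot}$. Then $\Lambda(W(s))=\Lambda(W(0))+2w(s)$. For a large number $M$, take the first $N$ data rows to be

$$
x_i=y_i-\frac1M\sum_{j\in J_i}\tilde\theta_{ij}e_j,\qquad
\tilde\theta_{ij}=2\theta_{ij}+\langle v_{ij},\Lambda(W(0))\rangle .
$$

Let $H$ consist of $K$ columns of a Sylvester–Hadamard matrix of order $K'\in[K,2K)$. Append the rows of $(M/K')HPE^\top$ to $X$, and append $H$ to $B(s)$. We call these data rows anchors. To obtain exactly $n$ rows, split one anchor into equal parts and repeat its signs.

Since $H^\top H=K'I$, we have $X^\top B(s)=MEP+W(s)+O(M^{-1})$. This matrix has rank $K$ for large $M$. By (5), its polar factor is

$$Q=E+M^{-1}\Theta(W(s))+O(M^{-2}).$$

As $M\to\infty$, $Q\to E$. So the anchor rows of $XQ$, and the entries $(i,j)$ with $j\notin J_i$, have their prescribed signs. For $j\in J_i$,

$$
(XQ)_{ij}=\frac{\langle v_{ij},\Lambda(W(s))\rangle-\tilde\theta_{ij}}M+O(M^{-2})
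=\frac2M\big(\langle v_{ij},w(s)\rangle-\theta_{ij}\big)+O(M^{-2}).
$$

The system is strict and has finitely many states, so one large $M$ works for all of them. ∎

### 6.2 Proof of Theorem 5.1

**Lower bound.** Put $m=\lfloor n/(8d)\rfloor$. We realize the $D$-level counter with only $O(md)$ rows, by letting each row act as a unit in several columns.

Order the coordinates from the lowest level to the highest as

$$(d,1),(d-1,1),\dots,(2,1),\quad(d,2),\dots,(3,2),\quad\dots$$

Thus the child of $(a,j)$ is $(a+1,j)$ when $a<d$, and the child of $(d,j)$ is $(j,j-1)$ when $j\ge2$. Set

$$
\lambda_a=(2\kappa)^{d-a},\qquad \mu_j=(2\kappa)^{-(2d+2)j}\ \ (j\le K),\qquad
L_{(a,j)}=\frac{\lambda_a}{\sqrt{\mu_a+\mu_j}} .
$$

Since $\mu_a\le\mu_j$ for $a>j$,

$$
\frac{L_{(a,j)}}{L_{(a+1,j)}}\ge\frac{2\kappa}{\sqrt2}\ge\kappa,\qquad
\frac{L_{(d,j)}}{L_{(j,j-1)}}\ge(2\kappa)^{-d}\sqrt{\frac{\mu_{j-1}}{2\mu_j}}\ge\kappa .
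$$

These are therefore valid scales for the counter. For each $h\le3m$, take the following rows.

- For $2\le a\le d-1$, take $y=\lambda_ae_a+r_h\lambda_{a+1}e_{a+1}$, with $J=\{1,\dots,\min(a-1,K)\}$.
- For $1\le j\le\min(K,d-1)$, take $y=e_d-r_h\lambda_je_{j-1}$, with $J=\{j\}$. Omit the second term when $j=1$.

Each row vanishes on its set $J$. For a row of the first kind and $j\in J$, the vector $\Lambda(ye_j^\top)$ has entry $L_{(a,j)}$ at $(a,j)$ and entry $r_hL_{(a+1,j)}$ at its child. For a row of the second kind, it has entry $L_{(d,j)}$ at $(d,j)$ and, when $j\ge2$, entry $r_hL_{(j,j-1)}$ at its child. All other entries vanish. We obtain each vector in (4) exactly once.

There are $N\le6md$ rows, so $N+2K\le8md\le n$ and Lemma 6.1 applies. Start at $Q_0=\operatorname{Polar}(X^\top B(0))$. By Lemma 4.2, the run visits at least $m^D$ distinct sign matrices.

**Upper bound.** We use the following theorem of Basu, Pollack and Roy (2005). Let a real variety of dimension $k'$ in $\mathbb R^k$ be defined by polynomials of degree at most $q$. Then $p$ polynomials of degree at most $q$ realize at most

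$$\sum_{j=0}^{k'}\binom pj4^j\,q(2q-1)^{k-1}$$

sign patterns on it.

Apply this to the $nK$ entries of $XQ$ on $\mathrm{St}(d,K)$, with $q=2$, $k=dK$ and $k'=D$. Since $dK\le4D$, the number of patterns is at most

$$3^{4D}\,4^D\left(\frac{enK}{D}\right)^D\le\left(\frac{1296e\,n}{d}\right)^D\le\left(\frac{3600\,n}{d}\right)^D.\qquad∎$$

### 6.3 Proof of Theorem 5.2

Use the preceding construction with $K=1$ and the stated even value of $m$. The anchors are positive multiples of $e_1$. Every sign vector produced by a generic start has the form $\pm B(s)$, and (1) commutes with negation.

Let $\bar w=\frac12\sum_iv_i$, so that $\tilde\theta_i=2(\theta_i-\langle v_i,\bar w\rangle)$. Choose the thresholds so that none of these numbers vanishes. Starting at $e_1$ gives the state

$$s_i=\mathbf 1\{\langle v_i,\bar w\rangle>\theta_i\}.$$

The vector $\bar w$ is the average of $w(s)$ over all states, so (2) also holds at $\bar w$. The calculation in Lemma 4.1, with $c=3m/2$, shows that the top level starts at position $3m/2$ or $3m/2+1$. Lemma 4.2 gives at least $m^{d-1}/2$ further steps.

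For large $M$, the rows of largest norm are anchors. This proves the first claim.

Next, $X^\top X=cM^2e_1e_1^\top+O(1)$ for some $c>0$. Its leading eigenvector is $\pm e_1+O(M^{-2})$. The relevant inner products have order $M^{-1}$, so this start gives the same state. This proves the second claim.

Finally, we may enlarge the scale of the top level, and then $M$, until all top-level rows point almost along $e_2$. For a uniform start, the probability that all of them receive the sign opposite to that of the anchors then approaches $1/2$. On this event the top level is at position $0$, and Lemma 4.2 applies. ∎

### 6.4 Proof of Theorem 5.3

For $K=1$ the iteration is $b\mapsto\operatorname{sign}(XX^\top b)$, which can be simulated in polynomial space.

For hardness, let $\mathcal C:\{0,1\}^r\to\{0,1\}^r$ be a circuit of NOR gates in which every output is a gate. Computing the first bit of the iterate $\mathcal C^{2^r}(0)$ is PSPACE-hard, since $\mathcal C$ can be the transition map of a polynomial-space machine whose halting configurations are fixed. We build a threshold system that computes this iterate.

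**Memory.** Form a graph with one vertex for each input, one for each gate, and $r$ buffer vertices. Join each gate to its inputs. Join buffer $i$ to input $i$ and to output gate $i$. Let $Z$ be the number of vertices.

Each vertex $z$ is a unit with threshold $1/2$. Its vector has entry $1$ in a private coordinate $g_z$. Each edge has one further coordinate, in which its endpoints have entries $+1$ and $-1$. If $n_z$ neighbors of $z$ are on and other units contribute $p_z$ to coordinate $g_z$, then

$$\langle v_z,w\rangle=(1+\deg z)s_z-n_z+p_z .$$

This gives three behaviors.

- With $p_z=0$, the unit keeps its value.
- With $p_z=-Z$, it is *erased* to $0$.
- With $p_z=1$, an erased unit is *written* with the NOR of its neighbors.

A sequencer performs an erase or a write with two unconditional instructions, $p_zg_z$ followed by $-p_zg_z$.

**One evaluation.** Suppose all gates and buffers are $0$. Use a sequencer that does the following, one vertex at a time:

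1. Write the gates in topological order.
2. Erase the inputs, then write the buffers.
3. Erase the gates, then write the inputs.
4. Erase the buffers.

Erased neighbors do not affect a NOR. So step 1 evaluates the circuit, step 2 stores the negated outputs, and step 3 copies the outputs to the inputs. The instructions sum to zero. Resetting the finished sequencer therefore leaves the memory unchanged.

**Iteration.** Stack $r$ two-fold repeaters above this sequencer. Start with all memory units at $0$, the top repeater at position $0$, and all other sequencers finished.

By Lemma 4.1, a repeater that starts at position $0$ with all lower sequencers finished runs its child exactly twice. It resets the child only when the child is finished. By induction, all lower sequencers are finished again when it finishes. The system therefore performs exactly $2^r$ evaluations and then stays fixed, with $\mathcal C^{2^r}(0)$ stored in the inputs.

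**Encoding.** Choose integer scales and thresholds in $\mathbb Z+\frac12$. By (3), all numbers have polynomial bit length. Put $\tilde\theta_i=2\theta_i-\langle v_i,\sum_lv_l\rangle$, and use the rows

$$x_0=(M,0),\qquad x_i=(-\tilde\theta_i/M,\ v_i),$$

where $M>1+\sum_l|\tilde\theta_l|$ is an integer. For $b=(1,2s-\mathbf 1)$, we have $\langle x_0,X^\top b\rangle>0$ and

$$\langle x_i,X^\top b\rangle=2\big(\langle v_i,w(s)\rangle-\theta_i\big)+M^{-2}\tilde\theta_i\sum_{l\ge1}b_l\tilde\theta_l .$$

The first term has absolute value at least $1$, and the second has absolute value less than $1$. Start in the direction $X^\top b$ for the initial state. The run is regular and follows the threshold system exactly. ∎

### 6.5 Proof of Theorem 5.4

Set

$$\rho=\sqrt{8nd/\delta},\qquad \eta=\frac{\delta\sigma^2}{192\rho n^2},\qquad\tau=\eta/\rho\le\sigma/2 .$$

Write $X=X'+\tau G'$, where $X'=\bar X+\sqrt{\sigma^2-\tau^2}\,G''$ and $G',G''$ are independent standard Gaussian matrices. By Markov's inequality, each of the bounds $\|X'\|_F\le\rho$ and $\|G'\|_F\le\rho$ fails with probability at most $\delta/4$.

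**Step 1: a short list of sign vectors.** Suppose $\|X'\|_F\le\rho$ and some unit vector $q$ satisfies $|\langle x_i',q\rangle|\le\eta$ for $2d$ rows. Then a point of a fixed $(\eta/\rho)$-net of the sphere satisfies the same inequalities with $2\eta$. That event has probability at most

$$(3\rho/\eta)^d\,n^{2d}\,(4\eta/\sigma)^{2d}=(48\rho n^2\eta/\sigma^2)^d\le\delta/4 .$$

Let $\mathcal L$ consist of all sign vectors within Hamming distance $2d$ of some $\operatorname{sign}(X'q)$ that has no zero entry. This list depends only on $X'$. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $(n+1)^d$ open cells, so $|\mathcal L|\le(n+1)^{3d}$.

Outside the three failure events so far, $|\langle x_i-x_i',q\rangle|\le\eta$ for every row and every unit $q$. Hence every column of every $B_t$ in a regular run belongs to $\mathcal L$.

**Step 2: progress when the column span changes.** Condition on $X'$. Fix $B$ and $B'$ with columns in $\mathcal L$, such that $B$ has rank $K$ and some column $b'$ of $B'$ lies outside its column span.

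The squared distance from $b'$ to that span is a ratio of two positive integer Gram determinants. The denominator is at most $n^K$. So there is a unit vector $u$ with $B^\top u=0$ for which $z=B'^\top u$ satisfies $\|z\|\ge n^{-K/2}$.

Condition also on $(I-uu^\top)G'$. This fixes $X^\top B$, which has full rank almost surely, and hence fixes $Q=\operatorname{Polar}(X^\top B)$. The vector $g=G'^\top u$ is still standard Gaussian, and $X^\top B'$ equals $\tau gz^\top$ plus a fixed matrix. With $\hat z=z/\|z\|$,

$$
\|\Pi_Q(g\hat z^\top)\|_F^2=\|(I-QQ^\top)g\|^2+\tfrac12\big(\|Q^\top g\|^2-\langle g,Q\hat z\rangle^2\big)
\ge\tfrac12\big(\|g\|^2-\langle g,Q\hat z\rangle^2\big).
$$

The event $\|\Pi_Q(X^\top B')\|_F\le\varepsilon$ therefore confines a $(d-1)$-dimensional projection of $g$ to a ball of radius $\xi=\sqrt2\,\varepsilon n^{K/2}/\tau$. Its probability is at most $\xi^{d-1}$.

Choose $\varepsilon$ so that $\xi=(\delta/4)(n+1)^{-12K}$. There are at most $(n+1)^{6dK}$ pairs $(B,B')$, and $d-1\ge d/2$. The union of these events has probability at most $\delta/4$.

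**Step 3: counting.** With probability at least $1-\delta$, none of the four failure events occurs. By Lemma 3.1, every step that changes the column span of $B_t$ then increases $\|X^\top B_t\|_*^2$ by at least $\varepsilon^2$. This quantity never exceeds $\|X\|_F^2\,nK\le4\rho^2nK$.

A $K$-dimensional subspace contains at most $2^K$ sign vectors, because some $K$ coordinates determine its elements. At most $2^{K^2}$ sign matrices therefore share a given column span. The length is at most

$$2^{K^2}\big(1+4\rho^2nK/\varepsilon^2\big)\le2^{K^2}\big(nd/(\sigma\delta)\big)^{CK}.\qquad∎$$

## 7. Algorithmic Variants

### 7.1 Lloyd's method with two centers

**Corollary 7.1.** For $n\ge16d$, Lloyd's method with two centers can visit $\lfloor n/(16d)\rfloor^{d-1}$ distinct clusterings of at most $n$ points in $\mathbb R^d$. Computing its final clustering from given initial centers is PSPACE-hard.

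*Proof.* Take a regular run of (1) with $K=1$, and use the points $\pm x_i$ with initial centers $\pm q_0$. Centers $\pm q$ produce the clusters $\{b_ix_i\}$ and $\{-b_ix_i\}$, where $b=\operatorname{sign}(Xq)$. Their means are opposite, and the first is a positive multiple of $X^\top b$. Lloyd's method therefore follows (1). Apply Theorems 5.1 and 5.3. ∎

### 7.2 The truncated power method

The method of Yuan and Zhang (2013) multiplies a vector by a positive semidefinite matrix $\Sigma$, keeps the $k$ entries of largest magnitude, and normalizes.

**Corollary 7.2.** On $2n\times2n$ positive semidefinite matrices with $k=n$, the support of the iterate can change $2^{\Omega(n)}$ times. Computing the final support is PSPACE-hard.

*Proof.* Take a regular run of (1) with $K=1$. Let $\Sigma$ be the Gram matrix of the vectors $(1,\pm\epsilon x_i)$, indexed by $(i,\pm)$. If $z\ge0$ has support $\{(i,b_i)\}$ and entries $z_i$ there, then

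$$(\Sigma z)_{i,\pm}=\sum_lz_l\pm\epsilon^2\Big\langle x_i,\sum_lz_lb_lx_l\Big\rangle .$$

For small $\epsilon$, these entries are positive and equal up to a factor $1+O(\epsilon^2)$, uniformly in $z$. If the inner products are nonzero, the $n$ largest entries consist of the larger member of each pair.

Start uniformly on the support given by the first sign vector of the run. The finitely many numbers $\langle x_i,X^\top b\rangle$ along the run are nonzero. For small enough $\epsilon$, induction shows that the weights stay nearly uniform and the supports follow (1). In the instance of Section 6.4, $\epsilon$ needs only polynomially many bits. ∎

## 8. Limitations

The hard instances use numbers of very different magnitudes, and most of their steps improve the objective by a tiny relative amount. For $K=1$, high precision is necessary: with integer entries bounded by $U$, the potential $\|X^\top b\|^2$ is an integer at most $dn^2U^2$. The lower bounds concern stabilization of the signs and do not apply to a run stopped at a fixed relative tolerance.

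Theorem 5.3 concerns the fixed point that the algorithm reaches, and finding some other fixed point may be easier. The upper bounds assume regular runs. We do not know whether the smoothed length is also polynomial in $K$.

## 9. Conclusion

The sign-and-polar iteration can visit as many sign matrices as the dimension of the Stiefel manifold allows, up to a constant factor per dimension. This determines the worst-case iteration complexity of Kwak's algorithm, non-greedy L1-PCA and ITQ. One component already suffices to simulate polynomial space. For any fixed number of components, an inverse-polynomial Gaussian perturbation makes every regular run polynomial in length with high probability.
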